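\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FW}{\mathcal{FW}}
\newcommand{\LS}{\mathcal{S}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{A Sharp Hardness Threshold for Factor Width and Sparse Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that a linear system in $n$ real unknowns has a solution with only $k=n^{\alpha}$ nonzero entries, where $0<\alpha<1$ is fixed.
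The pigeonhole principle finds a solution with about $n^{1-\alpha}$ zero entries in polynomial time.
We show that it is NP-hard to find one with $n^{1-\alpha+\varepsilon}$ zero entries.
The same threshold holds for matching the exact optimum of sparse principal component analysis, and for certifying that all $k\times k$ principal submatrices of a matrix are positive semidefinite.
We also show that it is NP-hard to distinguish factor width at most $n^{\alpha}$ from factor width greater than $n-n^{1-\alpha+\varepsilon}$.
These results limit every tractable relaxation of sparse quadratic programming, including those built from hyperbolic polynomials.
They are worst-case results, for integer inputs written in binary and with no bound on the condition number.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Problem Setup}
Write $\wt(x)$ for the number of nonzero entries of a vector $x$, which we call its \emph{weight}.
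A \emph{sparse quadratically constrained quadratic program} (sparse QCQP) is a problem
\begin{equation}\label{eq:qcqp}
    \max\{x\tp A_0x : x\tp A_1x=1,\ x\in\R^n,\ \wt(x)\le k\}.
    \tag{QCQP}
\end{equation}
Taking $A_1=I$ gives sparse PCA, whose value we denote by $\lambda^{(k)}(A_0)$.
Taking $A_1=A\tp A$ and $A_0=A\tp bb\tp A$ gives a problem equivalent to sparse linear regression of $b$ on the columns of $A$.

Two dual cones govern these problems.
The cone $\FW^k_n$ consists of the sums of matrices $xx\tp$ with $\wt(x)\le k$.
The \emph{factor width} of a positive semidefinite (PSD) matrix is the least $k$ for which it lies in $\FW_n^k$ \cite{BCPT}.
The dual cone $\LS^{n,k}$ consists of the symmetric matrices whose principal submatrices of order at most $k$ are PSD \cite{BDSS}.
If $A_1$ is positive definite, the value of \eqref{eq:qcqp} is the least $t$ with $tA_1-A_0\in\LS^{n,k}$.

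Shu \cite{Shu} relaxes $\LS^{n,k}$ using linear combinations of principal minors (LPM polynomials), obtains an algorithm that does well in experiments, and asks on which instances it is close to optimal.
We ask what such a method can guarantee on \emph{all} instances if it is allowed a larger support.
For which $k'>k$ can we efficiently find a vector of weight $k'$ that is as good as the best vector of weight $k$?
Similarly, for which $k'$ is there a tractable cone between $\LS^{n,k'}$ and $\LS^{n,k}$?
For $k'=n$, ordinary linear algebra suffices.

For $k'=k$, both sparse regression and sparse PCA are NP-hard \cite{Nat,Mag}.
For regression, ratios $k'/k=2^{\log^{1-\varepsilon}n}$ are excluded if NP has no quasipolynomial time algorithms \cite{AK,ABSS}.
Foster, Karloff and Thaler \cite{FKT} prove a version of this that tolerates error, and Lin, Mirrokni and Woodruff \cite{LMW} give a conditional bound in terms of the restricted condition number.
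Feige and Reichman \cite{FR} show, under randomized reductions, that the largest number of simultaneously satisfiable rational equations is hard to approximate within a nearly linear factor.
For the related closest vector problem, NP-hardness within $n^{c/\log\log n}$ is due to Dinur, Kindler, Raz and Safra \cite{DKRS}.
Factors $n^c$ for a small constant $c$ were announced in 2026 for lattices and binary codes \cite{OAI}.
We know of no earlier inapproximability theorem for factor width.

There are positive results when the support is random \cite{CMS}, and for sparse PCA when some loss in the objective is allowed \cite{IP}.
Without such concessions, we show that $k'$ must be almost $n$.

\begin{theorem}\label{thm:main}
    Fix rational numbers $0<\varepsilon<\alpha<1$, and put
    \[
        k=n^{\alpha},\qquad k'=n-n^{1-\alpha+\varepsilon}.
    \]
    The following promise problems, with integer inputs written in binary, are NP-hard under deterministic polynomial time reductions.
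    \begin{enumerate}
        \item[(a)] Given an $n\times n$ PSD matrix, decide whether its factor width is at most $k$ or greater than $k'$.
        \item[(b)] Given a matrix $A$ with $n$ columns and a vector $b$, decide whether $Ax=b$ has a solution of weight at most $k$, or $\|Ax-b\|_2\ge1$ for all $x\in\R^n$ of weight at most $k'$.
        \item[(c)] Given a symmetric matrix $X$, decide whether $X\notin\LS^{n,k}$ or $X\in\LS^{n,k'}$.
        \item[(d)] Given a PSD matrix $A_0$ and a number $c$, decide whether $\lambda^{(k)}(A_0)>c$ or $\lambda^{(k')}(A_0)\le c$.
    \end{enumerate}
\end{theorem}

\subsection{Contributions}
The exponent in Theorem \ref{thm:main} is the right one for every $\alpha$.
If $k$ is an integer and $k'$ is replaced by $n-\lfloor n/(k+1)\rfloor$, then (b), (c) and (d) can be solved in polynomial time, and (a) reduces to a semidefinite feasibility problem of polynomial size.
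Letting $\alpha$ tend to $0$ shows that factor width, and the least weight of a solution of a real linear system, are NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$.

The hard instances may be very badly conditioned.
In particular, the two values in (d) may have a ratio exponentially close to $1$, so (d) concerns the support needed to match the optimum and gives no constant gap in the objective.

The main step is a reduction from 3SAT in which a satisfying assignment gives a solution of fixed polynomial weight, while for an unsatisfiable formula every solution has an arbitrarily large polynomial weight.
We begin with a linear system that has one unknown for each assignment.
We then shrink it repeatedly, by viewing an assignment as a matrix and retaining only hashes of its rows and of its columns.
A gluing lemma shows that this introduces no false sparse solutions.

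Several ingredients are borrowed.
Signed combinations of assignments appear in \cite{DKRS}, and recursion on rows and columns comes from probabilistically checkable proofs \cite{AS,BS}.
Lossless expanders were used to sketch sparse vectors in \cite{BGIKS}.
We use the expanders and extractors of Guruswami, Umans and Vadhan \cite{GUV}, with Cheraghchi's observation \cite{Che} that the expanders can be made linear.
The later steps adapt degree reduction \cite{PY}, gap amplification by extractors \cite{Zuc}, and the use of weights to exclude short cycles \cite{FGT}.
We do not use the PCP theorem.

\subsection{Paper Layout}
Section \ref{sec:pigeon} gives the matching algorithm.
Section \ref{sec:lists} states the two reductions behind Theorem \ref{thm:main}.
Sections \ref{sec:fw}, \ref{sec:reg} and \ref{sec:pca} apply them to factor width, regression and sparse PCA.
The reductions are proved in Sections \ref{sec:compress} and \ref{sec:amplify}, and we end with open questions.

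\section{The Pigeonhole Relaxation of Sparse QCQPs}\label{sec:pigeon}
The following argument is elementary, and is in the spirit of the algorithm of Berman and Karpinski \cite{BK}.
Let $1\le k<n$ be an integer, and put $k^+=n-\lfloor n/(k+1)\rfloor$.
Partition $[n]$ into $k+1$ nearly equal parts, and let $T_0,\dots,T_k$ be their complements.

\begin{lemma}\label{lem:pigeon}
    Every vector of weight at most $k$ is supported on some $T_j$, and $|T_j|\le k^+$. Consequently,
    \begin{gather*}
        \LS^{n,k^+}\subseteq\{X : X|_{T_j}\succeq0\text{ for all }j\}\subseteq\LS^{n,k},\\
        \FW_n^k\subseteq\{Z_0+\dots+Z_k : Z_j\succeq 0\text{ is supported on }T_j\times T_j\}\subseteq\FW_n^{k^+}.
    \end{gather*}
\end{lemma}
\begin{proof}
    A set of size at most $k$ misses one of the parts, and each part has at least $\lfloor n/(k+1)\rfloor$ elements.
\end{proof}

We can therefore match the optimum of \eqref{eq:qcqp} with weight $k^+$ by solving $k+1$ problems that have no sparsity constraint.
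With $k^+$ in place of $k'$, problem (b) takes $k+1$ linear solves, problems (c) and (d) take $k+1$ PSD tests, and the second line of inclusions handles (a).

\section{The Two Reductions}\label{sec:lists}
Throughout, $\varphi$ is a 3CNF formula with $\nu$ variables and at most $\nu$ clauses.
By adding unused variables, we assume that $\nu$ is a power of two and is large in terms of all fixed constants.

\begin{theorem}\label{thm:compress}
    For every fixed integer $C\ge1$, one can construct from $\varphi$ in polynomial time a linear system with integer coefficients and the following properties.
    If $\varphi$ is satisfiable, the system has a $0/1$ solution of weight at most $\nu^{225}$.
    Otherwise, it has no real solution of weight at most $\nu^C$.
\end{theorem}

What matters is that the exponent $225$ does not depend on $C$.
To treat factor width, we need a subspace with an entire basis of hidden sparse vectors.

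\begin{defi}
    For a list of vectors $\vv=(v_1,\dots,v_r)$, let $d_i(\vv)$ be the least weight of a vector in the real affine space $v_i+\spn(v_{i+1},\dots,v_r)$.
    A \emph{$(k_0,k_1)$-reduction} is a polynomial time map from formulas $\varphi$ to lists $\vv$ of rational vectors, such that $\max_i d_i(\vv)\le k_0$ if $\varphi$ is satisfiable, and $d_1(\vv)> k_1$ otherwise.
\end{defi}

\begin{theorem}\label{thm:lists}
    For fixed rational $0<\varepsilon<\alpha<1$, there is an $(n^\alpha/2,\ n-n^{1-\alpha+\varepsilon})$-reduction, where $n$ is the number of coordinates of the vectors produced.
\end{theorem}

In the next three sections, $\vv$ is the list given by Theorem \ref{thm:lists}, and $k,k'$ are as in Theorem \ref{thm:main}.
If $v_1\in\spn(v_2,\dots,v_r)$, then $\varphi$ is satisfiable and we output a fixed instance of the first case.
Otherwise, we delete each $v_i$ that is spanned by the later vectors, and we clear denominators.
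So we may assume that the $v_i$ are linearly independent integer vectors.

\section{Factor Width}\label{sec:fw}
We need a matrix of small factor width that can be written down without knowing the sparse basis.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
    Suppose that $\varphi$ is satisfiable.
    There are vectors $w_i=v_i+\sum_{j>i}c_{ij}v_j$ of weight at most $k/2$.
    Requiring $w_i$ to vanish off a given support is a linear system in the $c_{ij}$, so we may take them to be rational numbers of polynomial bit length.
    Inverting this triangular relation gives $v_i=w_i+\sum_{j>i}c'_{ij}w_j$ with $|c'_{ij}|\le M$.
    Here $M$ is an integer of polynomial bit length that can be computed from the bit length of $\vv$ alone.

    The reduction sets $\theta=3rM$ and outputs
    \[
        Z=\sum_{i=1}^r\theta^{2i}v_iv_i\tp .
    \]
    In the satisfiable case, let $Y$ have columns $\theta^iw_i$.
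    Then $Z=Y(I+E)(I+E)\tp Y\tp$, where $E_{ji}=c'_{ij}\theta^{i-j}$ for $j>i$ and the other entries of $E$ are zero.
    These entries have absolute value at most $1/(3r)$, so each row of $E+E\tp+EE\tp$ has absolute sum at most $7/9$.
    Thus $(I+E)(I+E)\tp$ is diagonally dominant with positive diagonal, and is a sum of matrices $yy\tp$ with $\wt(y)\le2$.
    Since $\wt(Yy)\le k$ for each such $y$, we have $Z\in\FW_n^k$.

    Suppose that $\varphi$ is unsatisfiable, and let $Z=\sum_jx_jx_j\tp$.
    The $x_j$ span the range of $Z$, which is $\spn(v_1,\dots,v_r)$.
    Some $x_j$ therefore has a nonzero coefficient on $v_1$, and $\wt(x_j)\ge d_1(\vv)>k'$.
\end{proof}

\section{Sparse Linear Regression}\label{sec:reg}
\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
    Compute an integer matrix $A$ with kernel $\spn(v_2,\dots,v_r)$, and let $b=Av_1\neq0$.
    The least weight of a solution of $Ax=b$ is $d_1(\vv)$.
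    The squared distance from $b$ to the span of a set of columns is a ratio of integer Gram determinants.
    By Hadamard's inequality, it is either $0$ or at least $1/M$, for a computable integer $M$ of polynomial bit length.
    Replacing $b$ by $Mb$ finishes the proof.
\end{proof}

\section{Sparse PCA and LPM Relaxations}\label{sec:pca}
\begin{proof}[Proof of Theorem \ref{thm:main}(c) and (d)]
    Take $A$ and $b$ from part (b), and let
    \[
        X=(2\|b\|_2^2-1)A\tp A-2A\tp bb\tp A .
    \]
    If $Ax=b$, then $x\tp Xx=-\|b\|_2^2<0$, so $X\notin\LS^{n,k}$ in the satisfiable case.
    In the unsatisfiable case, let $\wt(x)\le k'$.
    The distance from $b$ to the span of $Ax$ is at least $1$, so $(b\tp Ax)^2\le(\|b\|_2^2-1)\|Ax\|_2^2$, and $x\tp Xx\ge0$.
    This proves (c). For (d), take $c=\sum_{i,j}|X_{ij}|$ and $A_0=cI-X$.
\end{proof}

\begin{cor}
    Unless $\mathrm P=\mathrm{NP}$, neither of the following exists.
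    \begin{enumerate}
        \item A family of sets $\mathcal K_n$ with $\LS^{n,k'}\subseteq\mathcal K_n\subseteq\LS^{n,k}$ and a polynomial time membership test.
        \item A polynomial time algorithm that, given an integer PSD matrix $A_0$, lists rational univariate polynomials $p_j(tI-A_0)$, one of which has a real root at least $\lambda^{(k)}(A_0)$.
        Here the $p_j$ are nonzero LPM polynomials of degree at most $k'$ with nonnegative coefficients, and they may depend on $A_0$.
    \end{enumerate}
\end{cor}
\begin{proof}
    The first would solve (c). For the second, consider an instance of (d).
    If $\lambda^{(k)}(A_0)>c$, some listed polynomial has a root above $c$.
    If $\lambda^{(k')}(A_0)\le c$, then for $t>c$ all principal minors of $tI-A_0$ of order at most $k'$ are positive, so there is no such root.
    Sturm sequences distinguish the two cases in polynomial time.
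\end{proof}

\section{Proof of Theorem \ref{thm:compress} on Sparse Solutions}\label{sec:compress}
\subsection{Lossless Families}
A \emph{measure} on a finite set $X$ is a vector $\mu\in\R^X$, whose entries may be negative.
We write $\delta_x$ for the unit vector at $x$.
The image of $\mu$ under a map $f$ is $f_*\mu(y)=\sum_{f(x)=y}\mu(x)$.

\begin{defi}
    A finite family of maps $f_s$ on $X$ is \emph{$(K,\beta)$-lossless} if $\EE_s|f_s(U)|\ge(1-\beta)|U|$ for all $U\subseteq X$ with $|U|\le K$, where $s$ is uniform.
    An element of $U$ is \emph{isolated} by $f$ if no other element of $U$ has the same image.
\end{defi}

At most $2(|U|-|f(U)|)$ elements fail to be isolated by $f$. So a lossless family has two properties.
\begin{enumerate}
    \item[(L1)] If $|U|\le K$, the expected number of elements not isolated by $f_s$ is at most $2\beta|U|$.
    \item[(L2)] If $\beta<1/2$, $\wt(\mu)\le K$, and $(f_s)_*\mu=0$ for all $s$, then $\mu=0$.
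\end{enumerate}

We use the following constructions. Parts (ii) and (iii) are needed only in Section \ref{sec:amplify}.

\begin{theorem}[{\cite[Theorems 3.3, 1.3 and 1.5]{GUV}}]\label{thm:guv}
    Fix $\gamma>0$.
    \begin{enumerate}
        \item[(i)] Let $E$ be an irreducible polynomial of degree $a$ over $\F_q$, and identify $\F_q^a$ with the polynomials of degree less than $a$.
        For integers $h\ge2$ and $m\ge1$, put $f_j=f^{h^j}\bmod E$ and $\Gamma(f,s)=(s,f_0(s),\dots,f_{m-1}(s))$.
        Then $|\Gamma(U\times\F_q)|\ge(q-(a-1)(h-1)m)|U|$ for all $U\subseteq\F_q^a$ with $|U|\le h^m$.
        \item[(ii)] For $K\le N$, one can construct in polynomial time a bipartite graph with $N$ left vertices, left degree $D\le(\log N)^{O_\gamma(1)}$, and at most $D^2K^{1+\gamma}$ right vertices, in which every set $U$ of at most $K$ left vertices has at least $3D|U|/4$ neighbors.
        \item[(iii)] There is a constant $c_\gamma$ such that the following holds.
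        Let $N,n$ be powers of two with $2N^{1+\gamma}\le n$, and let $0<\beta<1/2$.
        There is a polynomial time computable map $\mathrm{Ext}:[n]\times[B]\to[N]$ with $B\le(\beta^{-1}\log_2 n)^{c_\gamma}$, which sends the uniform distribution on $R\times[B]$ to within total variation distance $\beta$ of uniform whenever $R\subseteq[n]$ and $|R|\ge2N^{1+\gamma}$.
    \end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:hash}
    Let $F$ be a field of order $h=2^g$.
    Given $a,m\ge1$, one can compute matrices $\pi_s\in F^{2m\times a}$, for $s\in[h^2]$, in time polynomial in $h,a,m$, such that for every $b$ the maps $z\mapsto\pi_sz$ on $F^{a\times b}$ are $(h^m,abm/h)$-lossless.
\end{lemma}
\begin{proof}
    Apply Theorem \ref{thm:guv}(i) with $q=h^2$, finding the irreducible polynomials by Shoup's algorithm \cite{Sho}.
    Raising to the power $h$ is $F$-linear, so $f\mapsto(f_0(s),\dots,f_{m-1}(s))$ restricts to a linear map $\pi_s:F^a\to\F_q^m\cong F^{2m}$.
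    This proves the case $b=1$.

    For $b>1$, let $U_x$ be the set of matrices in $U$ with first column $x$.
    For each value of $\pi_sx$, choose one $x$ with that value for which $|U_x|$ is largest. Then
    \[
        |\pi_sU|\ \ge\sum_{x\text{ chosen}}|\pi_sU_x|\ \ge\sum_{x\text{ chosen}}|U_x|-\sum_x\big(|U_x|-|\pi_sU_x|\big).
    \]
    The first sum on the right equals $\sum_{j\ge1}|\pi_s\{x:|U_x|\ge j\}|$, so its expectation is at least $(1-am/h)|U|$.
    By induction, the second has expectation at most $(b-1)am|U|/h$.
\end{proof}

\subsection{Gluing Rows and Columns}
For a measure $\mu$ on matrices, write $P\cdot\mu$ and $\mu\cdot Q$ for its images under $z\mapsto Pz$ and $z\mapsto zQ$.
Let $P_s\in F^{\ell\times a}$ and $Q_t\in F^{b\times\ell'}$ be two finite families of matrices over a finite field.
For a pair $\sigma=(s,s')$, let $P_\sigma$ be $P_s$ stacked on $P_{s'}$.

\begin{lemma}\label{lem:glue}
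    Suppose that the maps $\kappa\mapsto P_s\kappa$ on $F^{a\times\ell'}$ and $\rho\mapsto\rho Q_t$ on $F^{2\ell\times b}$ are $(6W,\beta)$-lossless, with $\beta\le1/(216a)$.
    Let $\xi_\sigma$ be measures on $F^{2\ell\times b}$ and $\zeta_t$ be measures on $F^{a\times\ell'}$, each of weight at most $W$, such that
    \begin{equation}\label{eq:glue}
        \xi_\sigma\cdot Q_t=P_\sigma\cdot\zeta_t\qquad\text{for all }\sigma,t.
    \end{equation}
    Then there is a measure $\mu$ on $F^{a\times b}$ with $\wt(\mu)\le2\,\EE_t\wt(\zeta_t)$ and $\zeta_t=\mu\cdot Q_t$ for all $t$.
\end{lemma}
\begin{proof}
    Put $\omega=\EE_t\wt(\zeta_t)$. We will prove the following claim.

    \smallskip
    \emph{If \eqref{eq:glue} holds, all weights are at most $3W$, and $\omega>0$, then there are $z\in F^{a\times b}$ and $c\ne0$ with $\zeta_t(zQ_t)=c$ for at least $3/4$ of the indices $t$.}
    \smallskip

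    Given the claim, subtract $c\delta_{P_\sigma z}$ from each $\xi_\sigma$ and $c\delta_{zQ_t}$ from each $\zeta_t$.
    This preserves \eqref{eq:glue}, lowers $\omega$ by at least $1/2$, and raises each weight by at most $1$.
    After at most $2\omega\le2W$ steps, all of the $\zeta_t$ vanish, and $\mu$ is the sum of the terms $c\delta_z$.
    We prove the claim in three steps.

    \emph{Step 1: matching the supports.}
    Consider the image of $\xi_{(s,s')}$ under projection to the top $\ell$ rows, and the image of $\xi_{(s',s)}$ under projection to the bottom $\ell$ rows.
    By \eqref{eq:glue}, each $Q_t$ sends both to $P_s\cdot\zeta_t$.
    The $Q_t$ are also lossless on $F^{\ell\times b}$, so by (L2) these images are one measure $\xi_s$, independent of $s'$.
    Thus $\xi_\tau\cdot Q_t=P_\tau\cdot\zeta_t$ whether $\tau$ is a single index or a pair.
    In both cases the maps $P_\tau$ are lossless.

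    For given $\tau$ and $t$, \emph{match} $\rho\in\supp\xi_\tau$ with $\kappa\in\supp\zeta_t$ if $\rho Q_t=P_\tau\kappa$, $\rho$ is isolated by $Q_t$, and $\kappa$ is isolated by $P_\tau$.
    This is a partial bijection, and matched elements have equal coefficients.
    If $\kappa$ is isolated, then $\xi_\tau\cdot Q_t$ is nonzero at $P_\tau\kappa$, so some $\rho\in\supp\xi_\tau$ has that image.
    Either $\rho$ is matched with $\kappa$ or $\rho$ is not isolated, and different isolated $\kappa$ give different $\rho$.
    The same holds with the two sides exchanged.
    So the number of unmatched elements on either side is at most the total number of non-isolated elements.

    By (L1), this has expectation at most $2\beta(\omega+\omega')$, where $\omega'=\EE_\tau\wt(\xi_\tau)$.
    In particular $\omega'\le\omega+2\beta(\omega+\omega')$, which gives $\omega'\le2\omega$.
    Hence, for uniform $t$ and uniform $\tau$ of either kind, each side has at most $6\beta\omega$ unmatched elements in expectation.

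    \emph{Step 2: the matchings agree.}
    Choose $t_0,t,s,s'$ independently and uniformly, and let $\sigma=(s,s')$. Call $\kappa\in\supp\zeta_{t_0}$ \emph{good} if
    \begin{enumerate}
        \item for each $\tau\in\{s,s',\sigma\}$, it is matched with some $\rho_\tau\in\supp\xi_\tau$, which is matched with some $\kappa_\tau\in\supp\zeta_t$;
        \item $\rho_\sigma$ is $\rho_s$ stacked on $\rho_{s'}$;
        \item $\kappa_\sigma$ is isolated in $\supp\zeta_t$ by $P_s$ and by $P_{s'}$.
    \end{enumerate}
    Matchings are injective. So in expectation at most $36\beta\omega$ elements fail (1), and at most $4\beta\omega$ satisfy (1) but fail (3).

    Suppose that $\kappa$ satisfies (1), but the top half $\rho$ of $\rho_\sigma$ differs from $\rho_s$.
    Since $\rho Q_{t_0}=P_s\kappa=\rho_sQ_{t_0}$ and $\rho_s$ is isolated, $\rho\notin\supp\xi_s$.
    So some other $\rho'\in\supp\xi_\sigma$ has top half $\rho$.
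    By (1), $\kappa$ is the only element of $\supp\zeta_{t_0}$ that $P_s$ sends to $\rho Q_{t_0}$.
    Therefore $\rho'$ is unmatched at $t_0$, and $\rho'$ determines $\kappa$.
    This happens for at most $6\beta\omega$ elements $\kappa$ in expectation, and the same holds for bottom halves.
    In total, the expected number of elements that are not good is at most $52\beta\omega$.

    If $\kappa$ is good, then $P_s\kappa_\sigma=\rho_sQ_t=P_s\kappa_s$, so $\kappa_\sigma=\kappa_s$ by (3).
    Likewise $\kappa_\sigma=\kappa_{s'}$. Hence $P_{s'}\kappa_s=\rho_{s'}Q_t$ and $\zeta_t(\kappa_s)=\zeta_{t_0}(\kappa)$.

    \emph{Step 3: interpolation.}
    By averaging, fix $t_0$, $\kappa$ and $s$ so that $\kappa$ is good with probability at least $1-52\beta$ over $s'$ and $t$.
    Let $c=\zeta_{t_0}(\kappa)$.
    Now $\rho_{s'}$ depends only on $s'$, and $\kappa_s$ depends only on $t$, so we rename it $y_t$.
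    Set these matrices to zero when they are undefined. With probability at least $1-52\beta$,
    \begin{equation}\label{eq:agree}
        P_{s'}y_t=\rho_{s'}Q_t\quad\text{and}\quad\zeta_t(y_t)=c .
    \end{equation}

    Choose $s_1,\dots,s_a$ and $t$ independently and uniformly.
    Losslessness on sets of size two shows that $P_{s_i}$ kills a given nonzero vector with probability at most $2\beta$.
    So each $s_i$ lowers the dimension of the common kernel, if it is still positive, with probability at least $1-2\beta$.
    With probability at least $1-54a\beta\ge3/4$, the common kernel is zero and \eqref{eq:agree} holds for all of the pairs $(s_i,t)$.
    Fix $s_1,\dots,s_a$ so that this is true for at least $3/4$ of the indices $t$.
    There are matrices $J_i$ with $\sum_iJ_iP_{s_i}=I$. Put $z=\sum_iJ_i\rho_{s_i}$. For each such $t$,
    \[
        zQ_t=\sum_iJ_iP_{s_i}y_t=y_t ,
    \]
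    which proves the claim.
\end{proof}

\subsection{Implicit Systems}
From now on, put
\[
    L=\log_2\nu,\qquad W=\nu^C,\qquad \lambda=(2C+22)L .
\]

\begin{defi}
    An \emph{implicit system} of dimension at most $d$ consists of
    \begin{itemize}
        \item unknown measures $\mu_i$ on $\F_2$-vector spaces $X_i$ of dimension at most $d$;
        \item a list of \emph{probes} $(i,f)$, where $f:X_i\to\F_2^\lambda$ is linear, with at least one probe for each $i$;
        \item a list of linear equations, with integer coefficients, in the entries of the vectors $f_*\mu_i$.
    \end{itemize}
    Its \emph{size} is the number of probes.
    The weight of a solution is $\sum_i\wt(\mu_i)$, and a solution is \emph{pure} if each $\mu_i$ has the form $\delta_z$.
    The system is \emph{faithful} if it has a pure solution when $\varphi$ is satisfiable, and no solution of weight at most $W$ otherwise.
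\end{defi}

Each vector $f_*\mu_i$ has polynomially many entries, so the equations can be written down even when the $\mu_i$ cannot.
Probes with fewer than $\lambda$ output bits are padded with zeros.

\begin{lemma}\label{lem:start}
    A faithful system of dimension $\nu$ and size at most $\nu^5$ can be constructed in polynomial time.
\end{lemma}
\begin{proof}
    There is one unknown $\mu$, on $\F_2^\nu$.
    Take the maps $\pi_s$ of Lemma \ref{lem:hash} with $h=\nu^2$, $a=\nu$ and $m=\lceil C/2\rceil$.
    They are $(W,m/\nu)$-lossless and have at most $(2C+2)L$ output bits.
    For each $s$ and each clause, use the probe that outputs $\pi_sz$ and the bits of $z$ occurring in the clause.
    Require the image of $\mu$ to vanish wherever these bits violate the clause, and require its entries to sum to $1$.

    A satisfying assignment $z$ gives the solution $\delta_z$.
    In a solution of weight at most $W$, the restriction of $\mu$ to the assignments violating any one clause is zero by (L2).
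    Since $\mu\neq0$, the formula is satisfiable.
\end{proof}

\begin{lemma}\label{lem:shrink}
    There is a constant $u_C\ge2^{12}$ with the following property.
    Let $d=uL\le\nu$ with $u\ge u_C$, and let $g$ be an integer with
    \[
        0\le g-(Lu^{-1/4}+5\log_2d)\le2 .
    \]
    A faithful system of dimension at most $d$ can be transformed in polynomial time into a faithful system of dimension at most $u^{3/4}L$, whose size is larger by a factor of at most $2^{10g}$.
\end{lemma}
\begin{proof}
    \emph{Parameters.}
    Let $F$ have order $h=2^g$, and put
    \[
        m=\lceil \log_2(6W)/g\rceil,\quad \ell=2m,\quad b=\big\lceil\sqrt{d/g}\,\big\rceil,\quad e=\lceil\lambda/g\rceil,\quad a=b+e .
    \]
    Since $g\le6L+2$, we have $\ell g\le2(CL+3+g)\le\lambda$.
    Since $g\ge Lu^{-1/4}$, the numbers $a$, $b$ and $\ell$ are $O_C(u^{5/8})$.
    A matrix over $F$ with one side at most $2\ell$ and the other at most $\max(a,2\ell)$ thus has $O_C(u^{5/8}L)$ bits.
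    Choose $u_C$ so that this is at most $u^{3/4}L$. In particular $a,b,2\ell\le d$. Note also that $\ell+2\le2\ell$.

    We use Lemma \ref{lem:hash} with this $h$ and $m$, always on matrices whose sides are at most $d$.
    The resulting families are $(6W,\beta)$-lossless with $\beta=d^3/h\le d^{-2}\le1/(216a)$.

    \emph{Construction.}
    Compose the probes with $\F_2$-linear surjections $F^{b\times b}\to X_i$.
    Pure solutions lift, and taking images does not increase weight, so this preserves faithfulness.
    We may therefore assume that $X_i=F^{b\times b}$.
    Regard $\F_2^\lambda$ as a subspace of $F^e$.
    For a probe $p=(i,f)$, write $f(z)=\sum_jf_j(z_j)$, where $z_1,\dots,z_b$ are the columns of $z$ and the $f_j$ are $\F_2$-linear.
    Let $z^p\in F^{a\times b}$ be the matrix with columns $(z_j,f_j(z_j))$.

    Let $P_s\in F^{\ell\times a}$ and $\pi_s\in F^{\ell\times b}$ be given by Lemma \ref{lem:hash}.
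    For $t=(s,j)$ with $j\in[b]$, let $Q_t\in F^{b\times(\ell+2)}$ consist of $\pi_s\tp$, followed by the $j$th unit vector and then the all-ones vector.
    For each old probe $p$, the new system has unknowns $\xi^p_\sigma$ on $F^{2\ell\times b}$, and unknowns $\zeta^p_{(s,j)}$ on the $\F_2$-subspace of $F^{a\times(\ell+2)}$ in which column $\ell+1$ has the form $(y,f_j(y))$.
    We impose three kinds of conditions.
    \begin{enumerate}
        \item[(E1)] For each $p$, the measures $\xi^p_\sigma$ and $\zeta^p_t$ satisfy \eqref{eq:glue}.
        \item[(E2)] Let $p'$ be the first probe of the same unknown as $p$. For each $t$, the measures $\zeta^p_t$ and $\zeta^{p'}_t$ have the same image under projection to the top $b$ rows.
        \item[(E3)] The old equations hold with $f_*\mu_i$ replaced by $\mathrm{out}_*\zeta^p_{t_0}$.
        Here $t_0$ is a fixed index, and $\mathrm{out}$ is the new probe that reads the bottom $e$ entries of the last column and projects them onto $\F_2^\lambda$.
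    \end{enumerate}
    Each condition in (E1) and (E2) equates two linear images of unknowns, in an $F$-vector space of dimension at most $d$.
    To express it through probes, compose both sides with each of the $h^2$ maps of Lemma \ref{lem:hash} on that space, and equate the results.
    The outputs have $\ell g\le\lambda$ bits.
    By (L2), the new equations are equivalent to the condition when the unknowns have weight at most $W$.

    Each old probe gives rise to at most $2h^2(h^6b+h^2b)+1\le h^{10}$ new ones, and each new unknown has a probe.
    The choice of $u_C$ gives the bound on the dimension.

    \emph{Faithfulness.}
    A pure solution with $\mu_i=\delta_z$ gives the pure solution $\xi^p_\sigma=\delta_{P_\sigma z^p}$, $\zeta^p_t=\delta_{z^pQ_t}$.

    Conversely, take a solution of the new system of weight at most $W$.
    Lemma \ref{lem:glue} gives measures $\hat\mu^p$ on $F^{a\times b}$ with $\zeta^p_t=\hat\mu^p\cdot Q_t$ and $\wt(\hat\mu^p)\le\sum_t\wt(\zeta_t^p)$.
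    Fix $j$, and restrict $\hat\mu^p$ to the matrices whose column $j$ does not have the form $(y,f_j(y))$.
    The image of this restriction under $Q_{(s,j)}$ is the part of $\zeta^p_{(s,j)}$ outside its subspace, which is zero for every $s$.
    So the restriction is zero by (L2).
    Hence $\hat\mu^p$ is the image under $z\mapsto z^p$ of a measure $\mu^p$ on $F^{b\times b}$ of the same weight.

    By (E2) and (L2), $\mu^p$ depends only on $i$, and we call it $\mu_i$.
    Since $\mathrm{out}(z^pQ_{t_0})=f(z)$, condition (E3) says that the $\mu_i$ solve the old system.
    Their total weight is at most $W$, so $\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compress}]
    Start with Lemma \ref{lem:start}. Apply Lemma \ref{lem:shrink} with $u_0=\nu/L$ and $u_{j+1}=u_j^{3/4}$, for as long as $u_j\ge u_C$.
    There are $O(\log L)$ steps, and over these steps $\sum_j\log_2u_j\le4L$.
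    Since $u_C\ge2^{12}$, the numbers $u_j^{-1/4}$ at least double from each step to the next and never exceed $1/8$, so their sum is at most $1$.
    The parameters $g_j$ therefore satisfy
    \[
        \sum_jg_j\le L+20L+O(\log^2L)\le22L .
    \]
    Every system in the sequence has size at most $\nu^5\cdot2^{220L}=\nu^{225}$.
    Each new pair of probes adds $2^\lambda$ equations, so the whole construction takes polynomial time.

    The last system has dimension at most $u_CL$, so each unknown measure has at most $\nu^{u_C}$ entries.
    Write out its equations in these entries.
    A pure solution is a $0/1$ vector with a single $1$ for each unknown measure, so it has weight at most $\nu^{225}$.
    The theorem now follows from faithfulness.
\end{proof}

\section{Proof of Theorem \ref{thm:lists} on Lists of Vectors}\label{sec:amplify}
\subsection{Making the Generators Sparse}
\begin{lemma}\label{lem:cube}
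    For every fixed integer $C\ge1$, there is a $(\nu^{225},\nu^C/2)$-reduction.
\end{lemma}
\begin{proof}
    Take the system of Theorem \ref{thm:compress}.
    If it is infeasible, then $\varphi$ is unsatisfiable, and we output the all-ones vector of length $\nu^C$.
    Otherwise, write its solution set as $\{x^0+Gu\}\subseteq\R^N$.
    Pad with zeros so that $N$ is a power of two, and identify $[N]$ with the vertices of a hypercube.

    Introduce a separate copy $u^i$ of $u$ for each vertex $i$.
    Consider the affine map that outputs $x^0_i+(Gu^i)_i$ for each vertex $i$, and $u^i-u^j$ for each edge $ij$.
    Let $v_1$ be its constant term, and let $v_2,\dots,v_r$ be the columns of its linear part.
    These columns have weight at most $1+\log_2N\le\nu^{225}$.
    If $\varphi$ is satisfiable, taking all of the copies equal shows that $d_1(\vv)\le\nu^{225}$.

    Suppose that $\varphi$ is unsatisfiable.
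    Given any values of the $u^i$, let $u$ be the most frequent one, and suppose that $q$ vertices have other values.
    Each other value occupies a set of at most $N/2$ vertices, and such a set has at least as many boundary edges as vertices.
    So at least $q/2$ edges have a nonzero output.
    At least $\wt(x^0+Gu)-q$ vertices have a nonzero output.
    The output therefore has weight at least $\wt(x^0+Gu)/2>\nu^C/2$.
\end{proof}

\subsection{Amplifying the Gap}
\begin{lemma}\label{lem:amplify}
    For every fixed rational $0<\delta<1/2$, there is an $(N^\delta,N^{1-\delta})$-reduction, where the number of coordinates $N\ge\nu$ is a power of two.
\end{lemma}
\begin{proof}
    Choose $C$ with $(C-1)\delta\ge227$, and let $v_1,\dots,v_r\in\Q^{N_0}$ come from Lemma \ref{lem:cube}.
    Since $N_0$ is polynomial in $\nu$, there is a constant integer $w$ such that $K=\nu^{(C-1)w}$ satisfies $K^{\delta/8}\ge N_0$.
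    Apply Theorem \ref{thm:guv}(ii) with $\gamma=\delta/4$ and $K^2N_0$ left vertices.
    The degree $D$ is polylogarithmic in $\nu$, and the number of right vertices is $m\le D^2K^{1+\delta/4}\le K^2$.
    Keep $mN_0$ of the left vertices, and let $E:\R^{mN_0}\to\R^m$ be the adjacency matrix.
    If $\wt(x)\le K$, then at least $D\wt(x)/2$ right vertices receive exactly one edge from $\supp x$, so $\wt(Ex)\ge\wt(x)/2$.

    From free parameters $c_0$ and $c_{j,q,i}$, where $j\in[w]$, $q\in[m]$ and $2\le i\le r$, define layers $x^1,\dots,x^w\in(\R^{N_0})^m$ by
    \[
        y^1=(c_0,0,\dots,0),\qquad x^j_q=y^j_qv_1+\sum_{i\ge2}c_{j,q,i}v_i,\qquad y^{j+1}=Ex^j .
    \]
    The new list consists of the columns of the linear map from the parameters to $(x^1,\dots,x^w)$.
    We put $c_0$ first, and order the other parameters lexicographically.

    Suppose that $\varphi$ is satisfiable.
    Set one parameter to $1$ and all earlier ones to $0$.
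    We can choose the later parameters, one layer at a time, so that the first affected layer has weight at most $\nu^{225}$, and each block $x^j_q$ of a later layer has weight at most $\nu^{225}$ and vanishes if $y^j_q=0$.
    The total weight is at most $w(D\nu^{225})^w\le K^\delta$.

    Suppose that $\varphi$ is unsatisfiable and that $c_0=1$.
    Then $\wt(x^j)\ge\nu^C\wt(y^j)/2$.
    If every layer had weight at most $K$, induction would give $\wt(x^w)\ge(\nu^C/4)^w>K$.
    So the total weight exceeds $K$.

    There are $wmN_0\le K^{1+\delta/2}$ coordinates.
    Pad with zeros to a power of two $N$ between $K^{1+\delta/2}$ and $2K^{1+\delta/2}$.
    Then $K^\delta\le N^\delta$ and $K\ge N^{1-\delta}$.
\end{proof}

\subsection{Removing the Zeros}
It remains to find a linear map that keeps very sparse vectors sparse, and sends every vector of weight above $N^{1-\delta}$ to one with very few zeros.

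\begin{proof}[Proof of Theorem \ref{thm:lists}]
    Choose an integer $p\ge2$ so that $\gamma=1/p$ satisfies
    \[
        (1+2\gamma)(1-\alpha)<(1-\gamma)(1-\alpha+\varepsilon).
    \]
    Then choose a rational $\delta>0$ with $(2c_\gamma+3)\delta\le\gamma$, and take the list in $\Q^N$ from Lemma \ref{lem:amplify}.
    Let $n$ be the largest power of two with $n^{1-\alpha}\le N^{1-\gamma}$.
    Since $N$ is large, $N^{1+2\gamma}\le n^{1-\alpha+\varepsilon}\le n$.
    Apply Theorem \ref{thm:guv}(iii) with $\beta=N^{-\delta}/4$, so that $B\le N^{2c_\gamma\delta}$.

    Call $i\in[N]$ \emph{heavy} if it lies in $\mathrm{Ext}(\{j\}\times[B])$ for more than $2nBN^{\delta-1}$ indices $j\in[n]$.
    There are at most $N^{1-\delta}/2$ heavy elements.
    Let $S_j$ be the set $\mathrm{Ext}(\{j\}\times[B])$ with its heavy elements removed.

    Number the pairs $(j,i)$ from $1$ to $nN$, and let $H=2p(nN)^{2p}+1$.
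    To the pair with number $q$, assign the exponent $e(j,i)=\sum_{l=1}^{2p}q^lH^{l-1}$.
    The sum of the exponents of at most $2p$ pairs determines, in base $H$, the first $2p$ power sums of their numbers.
    By Newton's identities, two different sets of pairs of the same size, at most $2p$, have different sums of exponents.
    With $\theta=2B^{2p}$, define $\Phi:\R^N\to\R^n$ by
    \[
        (\Phi x)_j=\sum_{i\in S_j}\theta^{e(j,i)}x_i .
    \]
    The exponents are polynomially bounded, so the entries of $\Phi$ have polynomial bit length.
    The reduction applies $\Phi$ to each vector of the list.

    If $\wt(x)\le N^\delta$, then
    \[
        \wt(\Phi x)\le2nBN^{2\delta-1}\le2nN^{\gamma-1-\delta}\le n^\alpha/2 .
    \]
    This settles the satisfiable case.

    Now let $\wt(x)>N^{1-\delta}$. We count the zeros of $\Phi x$.
    At least $N^{1-\delta}/2$ elements of $\supp x$ are not heavy, and they form a set of density greater than $\beta$.
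    By Theorem \ref{thm:guv}(iii), fewer than $2N^{1+\gamma}$ of the sets $S_j$ miss $\supp x$.

    For any other $j$ with $(\Phi x)_j=0$, the two terms of the sum that are largest in absolute value are nonzero and within a factor $B$ of each other.
    Join their indices by an edge labelled $j$. This gives a multigraph on $[N]$ without loops.
    Suppose that it has a cycle $i_1,\dots,i_l,i_{l+1}=i_1$ with labels $j_1,\dots,j_l$, where $2\le l\le2p$.
    Multiplying the ratios of the two terms around the cycle cancels the entries of $x$, and gives
    \[
        B^{-2p}\le\theta^\Delta\le B^{2p},\qquad\text{where }\Delta=\sum_{q=1}^l e(j_q,i_q)-\sum_{q=1}^l e(j_q,i_{q+1}).
    \]
    Since $\Delta$ is an integer, it is zero. The two sets of pairs are disjoint, so this contradicts the choice of exponents.

    The multigraph is therefore simple, with girth greater than $2p$.
    It has at most $N^{1+\gamma}+N$ edges.
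    Otherwise it would have a subgraph of minimum degree greater than $N^{1/p}+1$, in which a ball of radius $p$ would contain more than $N$ vertices.
    In total, $\Phi x$ has at most $4N^{1+\gamma}<N^{1+2\gamma}\le n^{1-\alpha+\varepsilon}$ zeros, which settles the unsatisfiable case.
\end{proof}

\section{Conclusions and Future Directions}
For $k=n^\alpha$, and unless $\mathrm P=\mathrm{NP}$, no efficient method that always matches the optimum of a sparse QCQP can guarantee polynomially more zeros than the pigeonhole relaxation.
A stronger guarantee for the polynomial methods of \cite{Shu}, or for any other efficient method, must restrict the instance or give up some of the objective.

\subsection{Approximate Objectives}
Our instances rely on exact cancellation.
If a constant factor may be lost, then sparse PCA can be solved in polynomial time with a vector of weight $k^{O(\log k)}$, independently of $n$ \cite{IP}.
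\begin{question}
    Given a PSD matrix $A_0$, can one find in polynomial time a unit vector $x$ of weight $k^{O(1)}$ with $x\tp A_0x\ge\lambda^{(k)}(A_0)/2$?
\end{question}

\subsection{Smaller Supports}
The hidden solution in Theorem \ref{thm:compress} has weight polynomial in the size of the formula, so our results say nothing when $k=n^{o(1)}$.
\begin{question}
    Assuming the exponential time hypothesis, is the pigeonhole relaxation still nearly optimal when $k$ is a large power of $\log n$?
\end{question}

\end{document}
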